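# Planning with General Objective Functions: Going Beyond Exact Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhong, Du, Salakhutdinov and Yang showed that a symmetric objective $f(r_1,\dots,r_H)$ satisfying two continuity conditions can be approximately maximized in a deterministic system at cost $\exp(\Theta(L\log H))$. Here $H$ is the horizon and $L$ is the number of reward levels after discretization. We refine this theorem using a stability parameter $\gamma\in[1/H,1]$ that every such objective has. At $\gamma=1/H$ we recover their bound. Every Schur-convex or Schur-concave objective in their class has $\gamma=1$, and in the usual range of parameters the exponent then falls to essentially its square root. For symmetric norms and error $\varepsilon$, the number of evaluations of $f$ falls from $H^{\Theta(\log(1/\varepsilon)/\varepsilon)}$ to $\exp(O(\sqrt{\log H/\varepsilon}))$, and the running time is nearly linear in $H$ for each fixed $\varepsilon$. The algorithm extends to stochastic transitions. We also prove lower bounds for every $\gamma$. They match our exponent up to a constant factor for the number of evaluations, and up to a factor $O(\log\log L)$ for the running time.

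## 1 Introduction

In a Markov decision process (MDP), an agent collects rewards $r_1,\dots,r_H$ and is usually judged by their sum. Safety, fairness and capacity constraints call for other objectives $f(r_1,\dots,r_H)$, to which the ordinary Bellman equation does not apply. Wang et al. [1] gave a single planning algorithm for a broad class of symmetric objectives, accessed as a black box. It rounds rewards to $L$ levels and runs dynamic programming over exact reward histograms.

Exact histograms are expensive. There are $H^{\Theta(L)}$ of them, so the degree of the polynomial grows with the accuracy, even when $f$ is a norm. This leads to the following question.

> *How much of the reward histogram does a planner need to remember?*

We answer it in terms of how finely $f$ depends on the sorted rewards. The following examples are ordered from coarse to fine.

1. **Convex or concave symmetric objectives.** These include the maximum, the minimum, the average of the best or worst $k$ rewards, and all symmetric norms. They are controlled by approximate sums of the largest and smallest rewards.
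2. **Trimmed means, and Lipschitz functions of them.** These depend on averages over windows of ranks, and narrower windows require more precision.
3. **Lipschitz functions of individual order statistics.** These can react to a change of one in a histogram count.

### 1.1 Our Contributions

We first recall the hypotheses of [1]. Throughout, $f:[0,1]^H\to[0,1]$ and $\varepsilon,\hat\delta,\bar\delta\in(0,1)$.

**Definition 1.1** (Admissibility). *We call $f$* admissible *if it satisfies three conditions.*

- Symmetry: *$f$ is invariant under permutations of coordinates.*
- Approximate homogeneity: *$|f(x)-f(x')|\le\varepsilon/4$ whenever $x_h\le x'_h\le(1+\bar\delta)x_h$ for all $h$.*
- Insensitivity to small entries: *replacing all entries below $\hat\delta$ by zero changes $f$ by at most $\varepsilon/4$.*

For admissible $f$, Theorem 1.4 of [1] finds an $\varepsilon$-optimal policy in a deterministic system in time $O((|\mathcal S||\mathcal A|+\mathcal T)H^{\Theta(\log(1/\hat\delta)/\bar\delta)})$, where $\mathcal T$ is the cost of evaluating $f$ once.

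Let $\mathrm{Top}_k$ and $\mathrm{Bot}_k$ denote the sums of the $k$ largest and the $k$ smallest entries of a vector. We call these *tail sums*. Fix a shift $\alpha\in(0,1]$, and associate with $x\in[0,1]^H$ the vector $y=\mathbf 1+x/\alpha$. Define
$$\Psi(x)=\big(\ln \mathrm{Top}_k(y),\ \ln \mathrm{Bot}_k(y)\big)_{k\le H},\qquad \rho(x,x')=\|\Psi(x)-\Psi(x')\|_\infty,\qquad d(x,x')=\max_h|\ln (y_h/y'_h)|.$$

**Definition 1.2** (Stability). *Let $\delta\in(0,1/16]$ and $\gamma\in(0,1]$. Write $x\sim x'$ if there are $\tilde x,\tilde x'\in[0,1]^H$ with*
$$d(x,\tilde x)\le\delta,\qquad \rho(\tilde x,\tilde x')\le\gamma\delta,\qquad d(\tilde x',x')\le\delta .$$
*We call $f$* $(\varepsilon,\alpha,\delta,\gamma)$-stable *if $x\sim x'$ implies $|f(x)-f(x')|\le\varepsilon$. For admissible $f$, "$\gamma$-stable" means $(\varepsilon,\hat\delta,\bar\delta/16,\gamma)$-stable.*

Recall that $f$ is *Schur-convex* if $f(x)\le f(x')$ whenever $x$ is a convex combination of permutations of $x'$. It is *Schur-concave* if the reverse inequality holds. Every symmetric convex function is Schur-convex.

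**Proposition 1.3.**

*(a) Every admissible $f$ is $(1/H)$-stable.*

*(b) Every admissible $f$ that is Schur-convex or Schur-concave is $1$-stable.*

*(c) Every Schur-convex or Schur-concave $f$ that is $1$-Lipschitz in $\ell_\infty$ is $(\varepsilon,1,\varepsilon/16,1)$-stable.*

To state the main result, put
$$\ell=\ln\frac e\alpha,\qquad L=\frac\ell\delta,\qquad K=\frac{\ln(eH/\alpha)}\gamma,\qquad n=\min\{L,\sqrt{LK}\},$$
$$E=n\ln(2+K/L)+\ell\ln\ell,\qquad E^+=E+n\ln\ln L .$$

**Theorem 1.4.** *Let $f$ be $(\varepsilon,\alpha,\delta,\gamma)$-stable. There are deterministic algorithms that evaluate $f$ at $e^{O(E)}$ points and achieve the following.*

*(a) In a deterministic system, they find an $\varepsilon$-optimal policy in time $|\mathcal S||\mathcal A|H\,e^{O(E^+)}+\mathcal T e^{O(E)}$.*

*(b) In a stochastic MDP, they find a policy that is $3\varepsilon$-optimal among all history-dependent policies, in time $|\mathcal S|^2|\mathcal A|H\,e^{O(E^+)}+\mathcal T e^{O(E)}$. The policy uses $O(E^+)$ bits of memory, which it updates at random.*

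Since $n\ge\ell/\sqrt\delta$, the term $\ell\ln\ell$ can be dropped whenever $\delta\ln^2\ell\le1$. This fails only if $\alpha$ is doubly exponentially small in $\delta^{-1/2}$.

For $\gamma=1/H$ and $L\le H$ we have $E^+=O(L\ln H)$. So part (a) contains the theorem of [1], whose bound is exponential in $H$ when $L>H$. The table compares the logarithms of the numbers of evaluations, assuming $\hat\delta\ge1/H$, $L\le H$ and $\delta\ln^2\ell\le1$.

| Objectives | Wang et al. [1] | Theorem 1.4 |
|---|---|---|
| all admissible | $\Theta(L\ln H)$ | $O(L\ln H)$ |
| admissible and $\gamma$-stable | $\Theta(L\ln H)$ | $O(n\ln(2+K/L))$ |
| admissible and Schur-convex or Schur-concave | $\Theta(L\ln H)$ | $O(\min\{\sqrt{L\ln H},\ L\ln\ln H\})$ |

Theorem 7.1 shows that, under mild restrictions on the parameters, $\exp(\Omega(n\ln(2+K/L)))$ evaluations are necessary for every $\gamma$. In particular the first row cannot be improved, so any better exponent has to depend on a further property of $f$.

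**Symmetric Norms.** A symmetric norm with $f(\mathbf 1)\le1$ is convex and $1$-Lipschitz in $\ell_\infty$. By Proposition 1.3(c) we may take $\ell=1$, $L=16/\varepsilon$ and $K=\ln(eH)$. Then
$$E=\begin{cases}\Theta\big(\sqrt{\ln H/\varepsilon}\big)&\text{if }\varepsilon\le1/\ln H,\\ \Theta\big(\varepsilon^{-1}\ln(2+\varepsilon\ln H)\big)&\text{otherwise,}\end{cases}$$
and Theorem 7.1 shows that this is optimal for norms as well. The running time in deterministic systems is at most
$$(|\mathcal S||\mathcal A|H+\mathcal T)\cdot\min\Big\{(2+\ln H)^{O(1/\varepsilon)},\ \exp\Big(O\big(\sqrt{\ln H/\varepsilon}\,\ln\ln(16/\varepsilon)\big)\Big)\Big\}.$$
The corresponding factor in [1] is $H^{\Theta(\log(1/\varepsilon)/\varepsilon)}$, which is polynomial only for constant $\varepsilon$. Ours stays polynomial down to $\varepsilon=(\ln\ln\ln H)^2/\ln H$. No black-box algorithm is polynomial for $\varepsilon=o(1/\ln H)$.

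**Lipschitz Functions.** The same upper bounds hold for every symmetric $1$-Lipschitz function that is convex or concave. Next, suppose $f$ is $1$-Lipschitz in $\ell_\infty$ as a function of any number of averages, each taken over at least $\gamma H$ consecutive ranks. Lemma A.1 shows that $f$ is $(\varepsilon,1,\varepsilon/16,\gamma)$-stable. For fixed $\gamma$ and $\varepsilon$, the time is again nearly linear in $H$.

## 2 Related Work

The closest work is [1], from which we take the model, the geometric discretization and the use of an augmented state. To our knowledge, its bound is the best previously known for this class of black-box objectives. Its lower bounds concern objectives that violate one of the three conditions, whereas ours hold inside the class. Nägele et al. [2] reduce non-cumulative objectives to ordinary MDPs by augmenting the state, also with stochastic transitions. Our contribution in that setting is the small size of the augmentation. Other work treats nonlinear welfare of vector returns [3] and submodular objectives [4].

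In combinatorial optimization, rounding partial sums is the standard approach to multi-criteria and nonlinear path problems [5, 6]. Applied directly to $L$ histogram counts, it again costs $H^{\Omega(L)}$, because errors accumulate over $H$ steps. Controlling symmetric norms through top-$k$ sums comes from majorization theory [7], and is central to minimum-norm optimization [8] and to solution portfolios [9]. For minimum-norm paths on $N$ vertices, Chen et al. [10] give a multiplicative $c$-approximation in time $N^{O(\log\log N/c)}$ for $9\le c\le\log\log N$. Our problem is maximization with additive error.

Our sketch builds on several streaming ideas. Unbiased approximate counting is due to Morris [11]. Ajtai et al. [12] showed that Morris counters remain accurate against an adversary who sees their state. They also showed that deterministic approximate counting needs logarithmic memory even with a clock. Pruned dyadic trees of counters appear in the q-digest [13]. Andoni et al. [14] estimate one-dimensional hinge losses to additive error $\varepsilon$ with about $\varepsilon^{-1/2}$ counters. This is the square-root phenomenon behind our bound, familiar from the metric entropy of convex functions [15]. Because memory enters our running time exponentially, we need relative accuracy for all tail sums with very few bits per counter. Our concentration argument follows Freedman [16], and our derandomization uses pessimistic estimators [17].

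## 3 Preliminaries

**Notations.** We write $[H]=\{1,\dots,H\}$ and $t^+=\max\{t,0\}$. For $t\ge1$, $\lfloor t\rfloor_2$ is the largest power of two not exceeding $t$. We set
$$\Lambda=\ln(eH/\alpha)=\gamma K,\qquad \zeta=\gamma\delta/8 .$$
All hidden constants are absolute, and operations on real numbers have unit cost. Since $n\ge\sqrt L$, any polynomial in $L$ and $K$ is $e^{O(E)}$.

**Systems and Policies.** A system has finite state and action sets $\mathcal S,\mathcal A$, an initial state $s_1$, rewards $r:\mathcal S\times\mathcal A\to[0,1]$, and known transitions $T$. In a deterministic system $T(s,a)$ is a state, and a trajectory specifies a policy $(\pi_h)_{h\le H}$. In a stochastic MDP, $T(s,a)$ is a distribution over states. The value of a policy is $\mathbb E f(r_1,\dots,r_H)$. A policy is $\varepsilon$-optimal if its value is within $\varepsilon$ of the best value. We identify a trajectory with its reward vector when convenient.

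**Discretization.** Let $D$ be the power of two with $2L\le D<4L$. Then $(1+\delta)^D\ge e^\ell>1+1/\alpha$. Round each reward $r$ down to the largest $\hat r$ for which $1+\hat r/\alpha$ lies in the grid $\{(1+\delta)^i:0\le i<D\}$. The rounded vector $\hat x$ satisfies $d(x,\hat x)\le\delta$.

## 4 A Summary for Tail Sums

We begin with the offline problem of describing $\Psi(\hat x)$ to accuracy $\zeta$ with $O(E)$ bits.

**High-level Ideas.** We group reward levels into dyadic intervals. An interval of length $2^j$ is used only to answer questions about thresholds within distance $2^{j+1}$ of it. Its content therefore matters only if it is roughly a $\gamma2^{-j}$ fraction of the mass up to that interval. The mass can grow by such a fraction only about $2^jK$ times, and there are only about $L/2^j$ intervals of that length. These two bounds meet at $\sqrt{LK}$.

**The Table.** List the grid as $u_1,\dots,u_D$, in decreasing order for top sums and in increasing order for bottom sums. Everything below is done once for each order. Write $y_h=1+\hat x_h/\alpha=u_{i_h}$, and set
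$$N(t)=1+\sum_{h:\,i_h\le t}y_h\ \le\ 3H/\alpha .$$

A dyadic interval $I\subseteq[D]$ has *level* $j$ if $|I|=2^j$. Its endpoints are $I_0=\min I$ and $I_1=\max I$. For $i\in I$, define $w_{I,0}(i),w_{I,1}(i)\ge0$ by
$$w_{I,0}(i)+w_{I,1}(i)=u_i,\qquad \frac{w_{I,0}(i)}{u_{I_0}}+\frac{w_{I,1}(i)}{u_{I_1}}=1. \tag{1}$$
This is possible because $1/u_i$ lies between $1/u_{I_0}$ and $1/u_{I_1}$. For a singleton take $w_{I,1}=0$. Both weights are zero for $i\notin I$. Put
$$W_{I,b}=\sum_hw_{I,b}(i_h),\qquad W_I=W_{I,0}+W_{I,1},\qquad N_I=N(I_1).$$
Since $W_I/N_I\le\ln\big(N(I_1)/N(I_0-1)\big)$, every level $j$ satisfies
$$\sum_{I\text{ of level }j}W_I/N_I\le\ln N(D)\le2\Lambda. \tag{2}$$

**Accuracy.** Let $j^*=\lfloor\log_2(L/n)\rfloor$ and
$$\beta_j=10^{-4}\,\gamma\,2^{-j}\,(3/4)^{|j-j^*|}\,(1+\delta)^{-2^{j+1}}\qquad(j\ge0).$$
Then $\beta_{j+1}\le\frac23\beta_j$ and $\sum_j\beta_j\le2\cdot10^{-4}$. A table $(Z_{I,b})$ is *accurate* for $\hat x$ if $|Z_{I,b}-W_{I,b}|\le10\beta_jN_I$ for every $j$, every $I$ of level $j$ and both $b$.

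**Lemma 4.1.** *There is a decoder, running in time $H\cdot\mathrm{poly}(L)$, that maps a pair of tables (one for each order) to a vector $\hat\Psi\in\mathbb R^{2H}$. If both tables are accurate for $\hat x$, then $\|\hat\Psi-\Psi(\hat x)\|_\infty\le\zeta$.*

**Size.** Level $j$ has $p_j=2D/2^j$ table entries. Let $q_j=\lceil100\Lambda/\beta_{j+1}\rceil$. A *skeleton* consists of

- a nondecreasing function $\nu:[D]\to\{1,2,4,\dots\}$ bounded by $6H/\alpha$, and
- nonnegative integers $k_{I,b}$ whose sum over each level $j$ is at most $q_j$.

The function $\nu$ assigns to an interval $I$ of level $j$ the *tolerance* $\tau_I=\beta_j\nu(I_1)$.

**Lemma 4.2.** *We have $\sum_j\ln\binom{p_j+q_j}{p_j}=O(E)$ and $\sum_j\min\{p_j,q_j\}=O(n)$. There are $e^{O(E)}$ skeletons.*

Both lemmas are proved in Appendix A.

**Corollary 4.3.** *A set of discretized vectors with pairwise $\rho$-distances greater than $2\zeta$ has size $e^{O(E)}$.*

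*Proof.* Given $\hat x$, take $\nu(t)=\lfloor N(t)\rfloor_2$ and $k_{I,b}=\lfloor W_{I,b}/\tau_I\rfloor$. This is a skeleton by (2), and the table $(\tau_Ik_{I,b})$ is accurate. By Lemma 4.1, two vectors with the same pair of skeletons are within distance $2\zeta$. ∎

## 5 A Sketch for Adaptively Chosen Rewards

Dynamic programming needs a summary that can be updated one reward at a time.

**High-level Ideas.** Rounding deterministically after each step would accumulate $H$ errors, so we round without bias. The planner sees the rounded state, but it chooses its action before the next rounding. The errors therefore form a martingale under every policy.

Two further devices keep the state small. We erase the counters below an interval that is currently light. We also use a grid that becomes *finer* as a counter grows, the opposite of a Morris counter. This bounds the total variance in terms of the tolerance alone.

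**The Update.** Let $P$ be an integer of order $\ln(L\Lambda)$, fixed in Appendix A.4. Form a grid $\Gamma\subset[0,\infty)$ by dividing $[k-1,k]$ into $Pk^2$ equal parts for each $k\ge1$. For each order of the reward levels, the sketch stores $\nu$ and counters $Z_{I,b}\in\tau_I\Gamma$. Initially $\nu\equiv1$ and $Z\equiv0$. Let $\mathcal D(t)$ be the partition of $[t]$ into dyadic intervals of strictly decreasing lengths.

---

**Algorithm 1** Sketch update on a reward with grid index $i$

1. **Add.** Set $\tilde Z_{I,b}=Z_{I,b}+w_{I,b}(i)$ and $\tilde Z_I=\tilde Z_{I,0}+\tilde Z_{I,1}$.
2. **Rescale.** Let $\hat N(t)=1+\sum_{I\in\mathcal D(t)}\tilde Z_I$. Replace $\nu(t)$ by $\max\{\nu(t),\max_{s\le t}\lfloor\hat N(s)\rfloor_2\}$, and update the tolerances.
3. **Reset.** For each $I$ whose parent $I'$ has $\tilde Z_{I'}\le\tau_{I'}$, set $Z_{I,0}=Z_{I,1}=0$.
4. **Round.** For every other $I$, let $Z_{I,b}$ be an independent unbiased rounding of $\tilde Z_{I,b}$ to the neighboring points of $\tau_I\Gamma$. Grid points are left unchanged.
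5. **Check.** If $(\nu,(\lceil Z_{I,b}/\tau_I\rceil))$ is not a skeleton, enter an absorbing failure state.

---

Let $\mathcal Z$ be the joint state space of the two copies, and let $z_0$ be the initial state. Define $\hat\Psi(z)$ by Lemma 4.1, with $\hat\Psi(z)=0$ if either copy has failed.

**Lemma 5.1.** *We have $|\mathcal Z|\le e^{O(E^+)}$, and an update has $e^{O(E)}$ possible rounding outcomes. There is a potential $\Phi_h\ge0$, determined by the first $h$ inputs and outcomes and maintainable in time $\mathrm{poly}(L,K)$ per step, with the following properties.*

1. *$\Phi_0=1/(4L)$.*
2. *Given any past and any $h$-th input, the expectation of $\Phi_h$ is $\Phi_{h-1}$.*
3. *If $\Phi_H<1$, then $\|\hat\Psi(z_H)-\Psi(\hat x)\|_\infty\le\zeta$.*

The potential is not part of the sketch state. By Markov's inequality, however the inputs are chosen from the past,
$$\Pr\big[\|\hat\Psi(z_H)-\Psi(\hat x)\|_\infty>\zeta\big]\le1/(4L). \tag{3}$$

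## 6 Algorithm for General Objective Functions

We now deduce Theorem 1.4 from the lemmas above.

**High-level Ideas.** Attaching the sketch to a deterministic system gives a small stochastic MDP. For each possible summary, we solve this MDP to see whether the summary can be approached with high probability. If so, we fix the sketch's random choices one at a time and obtain an actual trajectory. The potential ensures that this trajectory really has the tail sums that the sketch reports.

**Dynamic Programming.** For a target $z^*\in\mathcal Z$, define
$$V_{H+1}(s,z)=\mathbb 1\big[\|\hat\Psi(z)-\hat\Psi(z^*)\|_\infty>2\zeta\big],\qquad V_h(s,z)=\min_{a\in\mathcal A}\mathbb E\,V_{h+1}(T(s,a),z'),$$
where $z'$ is the update of $z$ on $\hat r(s,a)$. Thus $V_1(s_1,z_0)$ is the least probability of missing the target.

---

**Algorithm 2** Planning in deterministic systems

1. For each $z^*\in\mathcal Z$, compute $V$. If $V_1(s_1,z_0)\le1/(4L)$, generate a trajectory as follows. For $h=1,\dots,H$:
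   - take an action attaining $V_h(s_h,z_{h-1})$;
   - among rounding outcomes of positive probability, choose one minimizing $V_{h+1}(s_{h+1},z_h)+\Phi_h$.
2. Greedily select a maximal subset $\mathcal N$ of these trajectories whose discretized reward vectors have pairwise $\rho$-distances greater than $2\zeta$.
3. Evaluate $f$ on the true reward vectors of the trajectories in $\mathcal N$, and return the best one.

---

**Approximation Guarantee.** Let $x$ be any trajectory, and consider playing its actions regardless of the sketch. By (3), with probability at least $1-1/(4L)$ the final state decodes to within $\zeta$ of $\Psi(\hat x)$. Let $z^*$ be one such final state. All such states decode to within $2\zeta$ of $\hat\Psi(z^*)$, so $V_1(s_1,z_0)\le1/(4L)$ for this target.

Under a minimizing action, the expectation of $V+\Phi$ is preserved at each step. Hence the chosen outcomes never increase it, and it ends at most $1/(2L)<1$. This forces $V_{H+1}=0$ and $\Phi_H<1$. The generated trajectory $x'$ therefore satisfies $\rho(\hat x,\hat x')\le\zeta+2\zeta+\zeta$. After step 2 we have
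$$\text{for every trajectory }x\text{ there is }x''\in\mathcal N\text{ with }\rho(\hat x,\hat x'')\le6\zeta. \tag{4}$$
Since $6\zeta\le\gamma\delta$, we get $x\sim x''$ and $f(x'')\ge f(x)-\varepsilon$. Taking $x$ optimal gives the guarantee.

**Running Time.** There are $e^{O(E^+)}$ targets, and each dynamic program takes time $|\mathcal S||\mathcal A|H e^{O(E^+)}$. Decoding, generating trajectories and computing distances take time $He^{O(E^+)}$ in total, using bucket sort for discretized vectors. By Corollary 4.3, $|\mathcal N|\le e^{O(E)}$. This proves Theorem 1.4(a).

**Stochastic Transitions.** First run steps 1 and 2 on the one-state system that has one action for each discretized reward. By (4), this gives a set $\mathcal N$ of size $e^{O(E)}$ that is within $6\zeta$ of every discretized vector. Evaluate $f$ on $\mathcal N$. For $z\in\mathcal Z$, let $x_z\in\mathcal N$ minimize $\|\Psi(x_z)-\hat\Psi(z)\|_\infty$. By backward induction, solve the MDP on $\mathcal S\times\mathcal Z$ with terminal payoff $f(x_{z_H})$. The resulting policy is executed by simulating the sketch.

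If $\hat\Psi(z_H)$ is within $\zeta$ of $\Psi(\hat x)$, then it is within $7\zeta$ of $\Psi(x_{z_H})$. So $\rho(\hat x,x_{z_H})\le8\zeta=\gamma\delta$, and $|f(x)-f(x_{z_H})|\le\varepsilon$.

In every case, two points of $[0,1]^H$ are at $d$-distance at most $\ell$. Interpolating geometrically joins them by $\lceil L\rceil\le2L$ steps of length at most $\delta$, so their objective values differ by at most $2L\varepsilon$. By (3), every policy, even one that observes the sketch, satisfies
$$|\mathbb Ef(x)-\mathbb Ef(x_{z_H})|\le\varepsilon+2L\varepsilon/(4L)=3\varepsilon/2 .$$
Every history-dependent policy of the original MDP is also a policy of the augmented MDP. The augmented optimum is therefore $3\varepsilon$-optimal. Backward induction takes time $|\mathcal S|^2|\mathcal A|He^{O(E^+)}$, which proves Theorem 1.4(b). ∎

## 7 Hardness Results

The following lower bounds allow adaptive, randomized evaluations of $f$ anywhere in $[0,1]^H$, including at vectors that no policy generates.

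**Theorem 7.1.** *There is an absolute constant $c>0$ such that, in each case below, there are a deterministic system with at most $H^2$ states and $H$ actions and a family of objectives with the following property. Any algorithm that, for every member of the family, finds a $3\varepsilon$-optimal trajectory with probability at least $2/3$ needs $\exp(\Omega(n\ln(2+K/L)))$ evaluations in the worst case.*

*(a) Let $\varepsilon,\bar\delta\le c$, $1/H\le\hat\delta\le1/6$ and $\gamma\in[1/H,1]$. Take $\alpha=\hat\delta$ and $\delta=\bar\delta/16$, and suppose $L\le H^{1/4}$. The objectives are admissible and $\gamma$-stable. If $\gamma=1$, they are also Schur-convex.*

*(b) Let $H^{-1/4}\le\varepsilon\le c$, $L=16/\varepsilon$ and $K=\ln(eH)$. The objectives are symmetric norms with $f(\mathbf 1)\le1$.*

**Hard Instance.** The agent makes $\Theta(n)$ choices, each among $\Theta(1+K/L)$ options. A choice controls two groups of rewards. Moving to a higher option spreads out one group and contracts the other, and both totals stay fixed. Every wrong choice can then be detected by a sum over a suitable window of ranks, whatever the other choices are.

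**Hiding the Optimum.** Averaging these tests gives a score for each choice sequence. The objective is the maximum of one hidden score and a fixed background, which includes the average of the two highest scores in a code. At any point, at most one score of the code exceeds the background. So each evaluation can rule out only one candidate. Appendix B gives the proof.

## 8 Conclusion

We replaced the exact histograms of [1] by a sketch that a planner cannot exploit. This gives a faster algorithm for stable objectives, including all admissible convex and concave ones, and it applies to stochastic MDPs. In the range of Theorem 7.1, provided $\delta\ln^2\ell\le1$, the exponent in the number of evaluations is optimal up to a constant factor. The exponent in the running time is also optimal when $K\ge L\ln L$. For smaller $K$, a factor of at most $O(\ln\ln L)$ remains, which comes from requiring all counters to be accurate at once. We do not know whether it can be removed.

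## References

[1] R. Wang, P. Zhong, S. S. Du, R. Salakhutdinov, L. F. Yang. Planning with general objective functions: Going beyond total rewards. NeurIPS, 2020.

[2] M. Nägele, J. Olle, T. Fösel, R. Zen, F. Marquardt. Tackling decision processes with non-cumulative objectives using reinforcement learning. arXiv:2405.13609.

[3] Z. Fan, N. Peng, M. Tian, B. Fain. Welfare and fairness in multi-objective reinforcement learning. arXiv:2212.01382.

[4] L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

[5] C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.

[6] G. Yang, E. Nikolova. Approximation algorithms for route planning with nonlinear objectives. arXiv:1511.07412.

[7] A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications.* Springer, 2011.

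[8] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC, 2019.

[9] S. Gupta, J. Moondra, M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

[10] K. Chen, J. Li, Y. Rabani, Y. Zhang. New results on a general class of minimum norm optimization problems. arXiv:2504.13489.

[11] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.

[12] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. arXiv:2204.09136.

[13] N. Shrivastava, C. Buragohain, D. Agrawal, S. Suri. Medians and beyond: New aggregation techniques for sensor networks. SenSys, 2004.

[14] A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633.

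[15] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

[16] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[17] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 1988.

## A Proofs for the Upper Bound

### A.1 Proof of Proposition 1.3

A *$\gamma$-wide window sum* is a function $A=\mathrm{Bot}_k-\mathrm{Bot}_{k'}$ with $k\in[H]$ and $0\le k'\le(1-\gamma)k$, where $\mathrm{Bot}_0=0$.

**Lemma A.1.** *If $x\sim x'$, then $|\ln A(y)-\ln A(y')|\le4\delta$ for every $\gamma$-wide window sum $A$.*

*Proof.* A step of $d$-length at most $\delta$ changes each order statistic, and hence $A$, by a factor of at most $e^\delta$. For the middle step, note that $A\ge\gamma\,\mathrm{Bot}_k$, because the window contains the largest $k-k'\ge\gamma k$ of the $k$ smallest entries. So a step of $\rho$-length at most $\gamma\delta$ takes $A$ to at most
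$$A+2(e^{\gamma\delta}-1)\mathrm{Bot}_k\le\Big(1+\tfrac2\gamma(e^{\gamma\delta}-1)\Big)A\le e^{2\delta}A,$$
by Bernoulli's inequality. The reverse bound follows by symmetry. ∎

**Claim A.2.** *Under the hypotheses of any part of Proposition 1.3, $d(x,x')\le4\delta$ implies $|f(x)-f(x')|\le\varepsilon$.*

*Proof.* In part (c) we have $y,y'\in[1,2]^H$, so $\|x-x'\|_\infty\le8\delta\le\varepsilon$.

In the other parts, $\alpha=\hat\delta$ and $4\delta=\bar\delta/4$. Let $B=\{h:\max\{x_h,x_h'\}<\hat\delta\}$. Let $x''$ agree with $x'$ on $B$ and with $x$ elsewhere. Then $x$ and $x''$ have the same truncation, so $|f(x)-f(x'')|\le\varepsilon/2$.

For $h\notin B$, let $s\le t$ be the two numbers $x_h,x'_h$. Then $t\ge\hat\delta$ and $s+\hat\delta\ge(1-\bar\delta/4)(t+\hat\delta)$. Hence $s\ge(1-\bar\delta/2)t\ge t/(1+\bar\delta)$. Approximate homogeneity now compares each of $x''$ and $x'$ with their coordinatewise maximum. This gives $|f(x'')-f(x')|\le\varepsilon/2$. ∎

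For part (a), each single rank is a $(1/H)$-wide window. By Lemma A.1, $x\sim x'$ implies that the sorted vectors are within $d$-distance $4\delta$. Symmetry and Claim A.2 finish the proof.

For parts (b) and (c), let $x\sim x'$ with $\gamma=1$. Since $\rho\le d$, we have $\rho(x,x')\le3\delta$. We claim that the box $Q=\prod_h[e^{-3\delta}y_h,e^{3\delta}y_h]$ meets the convex hull of the permutations of $y'$.

Take any $c\in\mathbb R^H$, write $c=c^+-c^-$, and permute $y'$ so that it is ordered like $c$. With $k(s)=|\{h:c_h>s\}|$,
$$\langle c^+,y\rangle\le\int_0^\infty \mathrm{Top}_{k(s)}(y)\,ds\le e^{3\delta}\int_0^\infty \mathrm{Top}_{k(s)}(y')\,ds=e^{3\delta}\langle c^+,y'\rangle .$$
Bottom sums give $\langle c^-,y\rangle\ge e^{-3\delta}\langle c^-,y'\rangle$ in the same way. Therefore
$$\min_{v\in Q}\langle c,v\rangle=e^{-3\delta}\langle c^+,y\rangle-e^{3\delta}\langle c^-,y\rangle\le\langle c,y'\rangle .$$
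No hyperplane strictly separates the two compact convex sets, so they meet.

Thus some convex combination $w$ of permutations of $x'$ has $d(x,w)\le3\delta$. If $f$ is Schur-convex, then $f(x)\le f(w)+\varepsilon\le f(x')+\varepsilon$. If it is Schur-concave, then $f(x)\ge f(x')-\varepsilon$. Exchanging $x$ and $x'$ completes the proof. ∎

### A.2 Proof of Lemma 4.1

For $0\le t<D$, let $G(t)=\sum_{h:\,i_h\le t}|y_h-u_{t+1}|$. By (1), $u_i-v=\sum_bw_{I,b}(i)(1-v/u_{I_b})$ for all $i\in I$ and all $v$. If $I\subseteq[t]$ and $v=u_{t+1}$, the two coefficients have the same sign. So
$$G(t)=\sum_{I\in\mathcal D(t)}\sum_bW_{I,b}\,\big|1-u_{t+1}/u_{I_b}\big| .$$
Define $\hat G(t)$ by replacing $W$ with $Z$.

The partition $\mathcal D(t)$ has at most one interval of each level $j$, and that interval satisfies $t+1-I_0\le2^{j+1}$. Its coefficients are therefore at most $(1+\delta)^{2^{j+1}}-1\le2^{j+1}\delta(1+\delta)^{2^{j+1}}$. For an accurate table,
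$$|\hat G(t)-G(t)|\le40\cdot10^{-4}\gamma\delta\sum_j(3/4)^{|j-j^*|}N(t)\le\eta N(t),\qquad\text{where }\eta=\gamma\delta/24 .$$

For the decreasing order, estimate $\mathrm{Top}_k(y)$ by $\min_t\{ku_{t+1}+\hat G(t)\}$. Since $(1-\eta)(1+\delta)\ge1$,
$$\hat G(t)\ge\sum_{h:\,i_h\le t}\big((1-\eta)y_h-u_{t+1}\big)-\eta=\sum_h\big((1-\eta)y_h-u_{t+1}\big)^+-\eta .$$
Every vector $v$ and number $u$ satisfy $ku+\sum_h(v_h-u)^+\ge \mathrm{Top}_k(v)$. So the estimate is at least $(1-\eta)\mathrm{Top}_k(y)-\eta\ge(1-2\eta)\mathrm{Top}_k(y)$. When $u_{t+1}$ is the $k$-th largest entry, $ku_{t+1}+G(t)=\mathrm{Top}_k(y)$ and $N(t)\le2\,\mathrm{Top}_k(y)$. So the estimate is at most $(1+2\eta)\mathrm{Top}_k(y)$.

For the increasing order, estimate $\mathrm{Bot}_k(y)$ by $\max_t\{ku_{t+1}-\hat G(t)\}$. Since $\eta\le\delta$, we have $\hat G(t)\ge\sum_h(u_{t+1}-(1+\eta)y_h)^+-\eta$. The inequality $ku-\sum_h(u-v_h)^+\le \mathrm{Bot}_k(v)$ then bounds the estimate by $(1+2\eta)\mathrm{Bot}_k(y)$. Taking $u_{t+1}$ to be the $k$-th smallest entry shows that it is at least $(1-2\eta)\mathrm{Bot}_k(y)$.

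Finally, raise any estimate below $1$ to $1$ and take logarithms. All true tail sums are at least $1$, so the error is at most $3\eta=\zeta$. ∎

### A.3 Proof of Lemma 4.2

By definition,
$$p_j=\Theta(n2^{j^*-j}),\qquad q_j=O\big(K2^j(4/3)^{|j-j^*|}e^{4\delta2^j}\big).$$
We use $\ln\binom{p+q}p\le p\ln(e(1+q/p))$, and the same bound with $p$ and $q$ exchanged.

*Levels $j=j^*-m$ with $m\ge1$.* These exist only if $L>K$. Then $n=\sqrt{LK}$ and $2^{j^*}\le\sqrt{L/K}$. Since $\delta L=\ell\le K$, we have $\delta2^{j^*}\le1$. Hence $q_j=O(n(2/3)^m)$ and $p_j=O(n2^m)$. The logarithm of the binomial coefficient is $O(nm(2/3)^m)$, and these terms sum to $O(n)$.

*Levels $j=j^*+m$ with $m\ge0$.* Here $p_j=O(n2^{-m})$. Also $(K/L)4^{j^*}\le KL/n^2=\max\{1,K/L\}$. Therefore
$$\ln\binom{p_j+q_j}{p_j}=p_j\cdot O\big(\ln(2+K/L)+m+\delta2^j\big).$$
The first two terms sum to $O(n\ln(2+K/L))$, and so does the third over levels with $\delta2^j\le1$. There are $O(1+\ln\ell)$ remaining levels, and each has $p_j\delta2^j=2\delta D\le8\ell$. Since $\ell\le n$, the total is $O(E)$.

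The same estimates give $\sum_j\min\{p_j,q_j\}=O(n)$.

The function $\nu$ is monotone and takes values in a set of size $O(K)$, so it has at most $\binom{D+O(K)}D$ possibilities. The logarithm of this number is $O(L\ln(2+K/L))$ if $K\ge L$. Otherwise it is $O(K\ln(2+L/K))=O(n)$. The integers at level $j$ have $\binom{p_j+q_j}{p_j}$ possibilities, which completes the count. ∎

### A.4 Proof of Lemma 5.1

Consider one copy of the sketch. A superscript $h$ denotes a quantity at step $h$. Thus $W^h$ and $N^h$ refer to the first $h$ inputs, and $\tau^h$ is the tolerance after rescaling.

For each counter, let $\xi^h$ be its rounding error at step $h$, taken to be zero if it is reset. Let $X^h=\xi^1+\dots+\xi^h$. Call the run *good through $h$* if $|X_{I,b}^{s}|\le\tau_I^{s}/8$ for all counters and all $s\le h$.

**Claim A.3.** *Suppose the run is good through $h-1$. Then the sketch has not failed before step $h$, and the following hold for every $t\in[D]$ and every $I$ of level $j$.*

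*(i) $-10\beta_jN^h_I\le\tilde Z^h-W^h\le\tau_I^{h-1}/2$, both for each counter of $I$ and for their sum.*

*(ii) $N^h(t)/4\le\nu^h(t)\le2N^h(t)$.*

*(iii) If $I$ is reset at step $h$, then $W_I^h\le9\beta_jN_I^h$.*

*If the run is also good through $h$, then $Z^h$ is accurate and passes the check.*

*Proof.* We use induction on $h$. Statement (ii) holds at time $0$.

(i) Let $s<h$ be the last step at which $I$ was reset, or $0$ if there is none. Each counter of $I$ satisfies
$$\tilde Z^h=W^h-W^s+X^{h-1}-X^s. \tag{5}$$
By (iii) at time $s$, we have $0\le W_I^s\le9\beta_jN_I^h$. By goodness and (ii) at time $h-1$, we have $|X^{h-1}-X^s|\le\tau_I^{h-1}/4\le\beta_jN_I^h/2$. This gives (i).

(ii) By (i), $|\hat N(t)-N^h(t)|\le10\sum_j\beta_jN^h(t)\le N^h(t)/2$. Since $N^h(t)$ is nondecreasing in both $h$ and $t$, the rescaling rule gives (ii).

(iii) Let $I'$ be the parent of $I$. By the reset rule, (i) and (ii),
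$$W^h_{I'}\le12\beta_{j+1}N^h_{I'}\le12\beta_{j+1}(N^h_I+W^h_{I'}).$$
Since $12\beta_{j+1}\le\min\{8\beta_j,1/9\}$, we obtain $W_I^h\le W_{I'}^h\le9\beta_jN_I^h$.

Now suppose the run is good through $h$. Identity (5) holds with $Z^h$ and $X^h$ in place of $\tilde Z^h$ and $X^{h-1}$, where $s\le h$ is the last reset. It follows that $Z^h$ is accurate and that $Z^h_{I,b}\le W^h_{I,b}+\tau^h_I/4$.

A nonzero counter of level $j$ belongs to the root, or else its interval has a parent $I'$ with $\tilde Z^h_{I'}>\tau^h_{I'}$. By (i) and (ii), such a parent has $W^h_{I'}>\tau^h_{I'}/2\ge\beta_{j+1}N^h_{I'}/8$. By (2) there are at most $16\Lambda/\beta_{j+1}$ such parents. So level $j$ has at most $64\Lambda/\beta_{j+1}$ nonzero counters, a bound that also holds for the root level. Using (2) again,
$$\sum_{\text{level }j}\Big\lceil\frac{Z^h_{I,b}}{\tau^h_I}\Big\rceil\le\sum_{\text{level }j}\frac{W^h_I}{\tau^h_I}+\frac54\cdot\frac{64\Lambda}{\beta_{j+1}}\le\frac{8\Lambda}{\beta_j}+\frac{80\Lambda}{\beta_{j+1}}\le q_j .$$
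Finally, $\nu^h$ is nondecreasing, and it is at most $6H/\alpha$ by (ii). ∎

Fix a counter of level $j$ and a number $\tau=\beta_j2^i$ with $1\le2^i\le6H/\alpha$. Call step $h$ *active* if the run is good through $h-1$ and $\tau^h\le\tau$. This is decided before the rounding at step $h$, and the active steps form an initial segment. Let $v^h$ be the variance of $\xi^h$ given the past and the current input.

**Claim A.4.** *On active steps, $|\xi^h|\le\tau/P$. Moreover, $\sum_{h\text{ active}}v^h\le2000\tau^2/P$.*

*Proof.* By Claim A.3(i) and (ii), $W^h\le\tilde Z^h+40\tau^h$. So $W^h+\tau^h\le42\max\{\tau^h,\tilde Z^h\}$. The grid gap $g^h$ used in rounding is at most $\tau^h/P$. It also satisfies
$$g^h\le\frac{(\tau^h)^3}{P\max\{\tau^h,\tilde Z^h\}^2}\le\frac{42^2(\tau^h)^3}{P(W^h+\tau^h)^2}\le\frac{42^2\tau^3}{P(W^h+\tau)^2},$$
where the last step uses that $s^3/(W+s)^2$ increases with $s$.

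If $\tau^h=\tau^{h-1}$, the old counter value lies on the current grid, so $v^h\le g^h(W^h-W^{h-1})$. These steps contribute at most
$$\frac{42^2\tau^3}P\int_0^\infty\frac{dw}{(w+\tau)^2}=\frac{42^2\tau^2}P .$$
On every other step the tolerance at least doubles, and $v^h\le(\tau^h/P)^2$. These steps contribute at most $\frac43\tau^2/P^2$. ∎

**The Potential.** For $\mu=\pm P/(32000\tau)$, define
$$M^h=\prod_{s\le h,\ s\text{ active}}\frac{1+\mu\xi^s+(\mu\xi^s)^2}{1+\mu^2v^s}.$$
Each factor is positive and has conditional mean one.

Suppose goodness first fails at step $h$. Choose a violating counter, take $\tau=\tau^h$, and give $\mu$ the sign of $X^h$. This $\tau$ is allowed by Claim A.3(ii), and the active steps are exactly $1,\dots,h$. Using $1+u+u^2\ge e^u$ for $|u|\le1$, together with Claim A.4,
$$M^H=M^h\ge\exp\Big(\frac{|\mu|\tau}8-\frac{2000\mu^2\tau^2}P\Big)=\exp\Big(\frac P{512000}\Big).$$

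Over both copies, all counters, all $\tau$ and both signs, there are $R=O(L\Lambda)$ such martingales. Set $P=\lceil512000\ln(4LR)\rceil$, and let $\Phi_h$ be their sum divided by $4LR$. Properties 1 and 2 are immediate. If $\Phi_H<1$, both copies are good through $H$, so Claim A.3 and Lemma 4.1 give property 3. Maintaining $\Phi$ requires only the sums $X$ and the products $M$.

**The Number of States.** Given a skeleton, a counter with ceiling $k\ge1$ has $Pk^2$ possible values. Level $j$ has at most $\min\{p_j,q_j\}$ nonzero counters. By the AM–GM inequality,
$$\prod_{\text{level }j}(1+k_{I,b})\le(1+q_j/p_j)^{p_j}\le\binom{p_j+q_j}{p_j}.$$
Lemma 4.2 now gives $|\mathcal Z|\le e^{O(E)}P^{O(n)}$, and the same description enumerates the states. Since $\ln P=O(\ln\ln(LK))=O(\ln\ln L+\ln(2+K/L))$, this is $e^{O(E^+)}$.

A state has $O(n)$ nonzero counters, and one input touches $O(\ln L)$ more. So an update has $2^{O(n+\ln L)}\le e^{O(E)}$ outcomes. ∎

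## B Lower Bounds

We write $\mathrm{Ham}$ for Hamming distance.

### B.1 The Hard Instance

**Lemma B.1.** *There is an absolute constant $c_1>0$ with the following property. Let $H^{-1/2}\le\gamma\le1$, $0<\sigma\le c_1$, $1/2\le\lambda\le\ln H$ and $v>0$. Put $L'=\lambda/\sigma$, $K'=(\ln H)/\gamma$ and $n'=\min\{L',\sqrt{L'K'}\}$, and suppose $L'\le H^{1/4}$. Let*
$$m=\lfloor n'/400\rfloor,\qquad q=\lceil16\max\{1,K'/L'\}\rceil .$$
*Then $m\ge n'/800$ and $q\le H$. Moreover, there are vectors $y_\phi\in[v,ve^\lambda]^H$ and $\gamma$-wide window sums $A_{i,\theta}$, indexed by $\phi,\theta\in[q]^m$ and $i\in[2m]$, such that:*

1. *The coordinates split into $m$ fixed consecutive segments, and the $i$-th segment of $y_\phi$ depends only on $\phi_i$.*
2. *$A_{i,\theta}(y_\phi)\ge A_{i,\theta}(y_\theta)$ for all $i$. For at least $\mathrm{Ham}(\theta,\phi)$ indices $i$, we have $A_{i,\theta}(y_\phi)\ge(1+\sigma)A_{i,\theta}(y_\theta)$.*

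*Proof.* Since $K'\ge\lambda$, we have $n'\ge\lambda/\sqrt\sigma$. Also $H\ge(2c_1)^{-4}$. For small $c_1$ these facts give $m\ge n'/800$ and $q\le H$. They also give $\Delta\le80\sqrt\sigma\le1/4$, where $\Delta=\lambda/(10m)$.

*Blocks.* Let $\omega=\gamma n'/L'=\min\{\gamma,\sqrt{\gamma\ln H/L'}\}$, which lies in $[H^{-1/2},\gamma]$. Define $k_0=0$ and
$$b_r=1+\lfloor2\omega k_{r-1}\rfloor,\qquad k_r=k_{r-1}+b_r .$$
Block $r$ consists of the coordinates in $(k_{r-1},k_r]$. The sizes $b_r$ are nondecreasing, and $b_r\ge\omega k_r/2$. By induction, $k_r+1/(2\omega)\le e^{2\omega r}/(2\omega)$. So $k_r\le H$ whenever $r\le\ln H/(4\omega)=K'L'/(4n')$. Because $n'^2\max\{1,K'/L'\}=K'L'$, the first $4mq$ blocks fit inside $[H]$. Divide them into $2m$ consecutive *groups* of $2q$ blocks each.

*Vectors.* Group $i$ has center $a_i=ve^{4i\Delta}$. For an option $s\in[q]$, let $u$ be the total size of the first $s$ blocks of the group. This is at most half the size of the group. Give the first $u$ coordinates the *low* value $a_i(1-\Delta)$, the last $u$ coordinates the value $a_i(1+\Delta)$, and the others the value $a_i$. The sum over the group does not depend on $s$.

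In $y_\phi$, group $2i-1$ uses option $\phi_i$ and group $2i$ uses option $q+1-\phi_i$. Coordinates after the last group equal $ve^\lambda$. Since $1\pm\Delta\in[e^{-2\Delta},e^{2\Delta}]$, the vector $y_\phi$ is nondecreasing and lies in $[v,ve^\lambda]^H$. This proves property 1.

*Windows.* Suppose $y_\theta$ uses option $t$ in group $i$, and let $r=2q(i-1)+t$. Set $A_{i,\theta}=\mathrm{Bot}_{k_r}-\mathrm{Bot}_{k'}$, with $k'$ chosen as follows.

- If $\gamma>1/2$, take $k'=0$.
- If $\gamma\le1/2$ and $L'\le K'$, take $k'=k_{r-1}$. Here $\omega=\gamma$, so $k_{r-1}\le k_r/(1+2\gamma)\le(1-\gamma)k_r$.
- Otherwise $q=16$. Take $k'$ to be the largest group boundary, possibly $0$, that is at most $(1-\gamma)k_r$. Then $k_r-k'\le\gamma k_r+32b_r$.

In each case the window is $\gamma$-wide, contains block $r$, and satisfies $b_r/(k_r-k')\ge\omega/(34\gamma)$. It consists of some whole earlier groups and part of the first $t$ blocks of group $i$.

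Let $y_\phi$ use option $s$ in group $i$. If $s\ge t$, every coordinate of group $i$ in the window is low, so $A_{i,\theta}(y_\phi)=A_{i,\theta}(y_\theta)$. If $s<t$, block $r$ is not low, so the sum is larger by at least $a_i\Delta b_r$. Since $A_{i,\theta}(y_\theta)\le a_i(k_r-k')$, the relative increase is at least
$$\frac{\Delta\omega}{34\gamma}=\frac{\lambda n'}{340\,mL'}\ge\sigma .$$
Whenever $\phi_i\ne\theta_i$, the case $s<t$ occurs in one of the groups $2i-1$ and $2i$. This proves property 2. ∎

By property 1, any fixed coordinatewise image $x_\phi\in[0,1]^H$ of these vectors is realized by a system with states $[H]\times[q]$ and actions $[q]$. The first action in segment $i$ selects $\phi_i$, and the state remembers it until the segment ends. The reward vectors of this system are exactly the $x_\phi$.

### B.2 Hiding the Optimum

Choose $\mathcal C\subseteq[q]^m$ greedily with pairwise Hamming distances at least $m/2$, as in the Gilbert–Varshamov bound. Each choice excludes at most $2^mq^{m/2}$ words. Since $q\ge16$,
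$$|\mathcal C|\ge q^{m/4}=\exp\big(\Omega(n'\ln(2+K'/L'))\big). \tag{6}$$

**Lemma B.2.** *Let $\kappa>0$. Suppose real functions $g_*$ and $(g_\theta)_{\theta\in\mathcal C}$ satisfy, for all $\theta\in\mathcal C$ and $\phi\in[q]^m$,*
$$g_\theta(x_\theta)=t_0,\qquad g_\theta(x_\phi)\le t_0-\kappa\,\mathrm{Ham}(\theta,\phi)/m,\qquad g_*(x_\phi)\le t_0-\kappa/4 .$$
*Define*
$$F=\max\Big\{g_*,\ \max_{\theta\ne\theta'\in\mathcal C}\frac{g_\theta+g_{\theta'}}2\Big\},\qquad F_\theta=\max\{F,g_\theta\}.$$
*Then $F_\theta(x_\theta)=t_0$. Suppose an algorithm makes at most $Q$ evaluations of $F_\theta$ and, for every $\theta\in\mathcal C$, finds $\phi$ with $F_\theta(x_\phi)>t_0-\kappa/4$ with probability at least $2/3$. Then $Q\ge\frac23|\mathcal C|-1$.*

*Proof.* By the triangle inequality for Hamming distance, $F(x_\phi)\le t_0-\kappa/4$ for all $\phi$. So $F_\theta(x_\theta)=t_0$, and a successful output lies in $U_\theta=\{x:g_\theta(x)>F(x)\}$. The sets $U_\theta$ are pairwise disjoint, because $F$ is at least the average of any two scores. Outside $U_\theta$ we have $F_\theta=F$.

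Fix the algorithm's random bits and run it against $F$ for at most $Q$ evaluations. Its queries and its output meet at most $Q+1$ of the sets $U_\theta$. For every other $\theta$, the run against $F_\theta$ is identical and fails. For uniformly random $\theta\in\mathcal C$, the success probability is therefore at most $(Q+1)/|\mathcal C|$. ∎

### B.3 Proof of Theorem 7.1

**Part (a).** We may assume $\gamma\ge H^{-1/2}$. Indeed, stability for a larger $\gamma$ implies stability for a smaller one, and $n\ln(2+K/L)=\Theta(L\ln H)$ throughout $1/H\le\gamma\le H^{-1/2}$.

Apply Lemma B.1 with $v=3\hat\delta$, $\lambda=\ln(1/(3\hat\delta))$ and $\sigma=256\bar\delta$. Then $L'\le L$, $L'=\Theta(L)$ and $K'=\Theta(K)$. Put $x_\phi=y_\phi-\hat\delta\mathbf 1$, and define
$$g_\theta(x)=-\frac1{2m}\sum_{i=1}^{2m}\ln\frac{A_{i,\theta}(x+\hat\delta\mathbf 1)}{A_{i,\theta}(y_\theta)},\qquad g_*(x)=\ln\frac{2\hat\delta}{\min_hx_h+\hat\delta}.$$
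We have $\ln(1+\sigma)\ge\sigma/2$ and $g_*(x_\phi)\le\ln(2/3)$. So Lemma B.2 applies with $t_0=0$ and $\kappa=\sigma/4$. Let $f_\theta$ be $1+\varepsilon F_\theta/(4\bar\delta)$, clipped to $[0,1]$. We check its properties.

- *Symmetry* is immediate.
- *Approximate homogeneity.* Multiplying coordinates by factors in $[1,1+\bar\delta]$ changes each logarithm, and hence $F_\theta$, by at most $\bar\delta$.
- *Insensitivity to small entries.* If truncation changes $x$, then both $x$ and its truncation have an entry below $\hat\delta$. Then $g_*\ge0$ and $f_\theta=1$ at both points.
- *Stability.* The minimum is the window sum $\mathrm{Bot}_1$. By Lemma A.1, $x\sim x'$ implies $|F_\theta(x)-F_\theta(x')|\le4\delta=\bar\delta/4$.
- *Schur-convexity for $\gamma=1$.* Every window sum is then some $\mathrm{Bot}_k$, which is concave. So $F_\theta$ is symmetric and convex, and $f_\theta$ is a nondecreasing function of it.

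The optimal value is $f_\theta(x_\theta)=1$. If $F_\theta(x_\phi)\le-\kappa/4=-16\bar\delta$, then $f_\theta(x_\phi)\le1-4\varepsilon$, so $x_\phi$ is not $3\varepsilon$-optimal. An evaluation of $f_\theta$ can be simulated by one evaluation of $F_\theta$. Lemma B.2 and (6) give the bound.

**Part (b).** Apply Lemma B.1 with $\gamma=1$, $v=1/4$, $\lambda=\ln2$ and $\sigma=192\varepsilon$. Again $L'=\Theta(L)$ and $K'=\Theta(K)$. Each $A_{i,\theta}$ is a bottom sum $\mathrm{Bot}_{k(i,\theta)}$. Put $x_\phi=\mathbf 1-y_\phi\in[1/2,3/4]^H$, take $g_*=0$, and define
$$g_\theta(x)=\frac1{4m}\sum_{i=1}^{2m}\frac{\mathrm{Top}_{k(i,\theta)}(|x|)}{\mathrm{Top}_{k(i,\theta)}(x_\theta)} .$$
Each $g_\theta$ is a symmetric norm with $g_\theta(\mathbf 1)\le1$. Hence so is $F_\theta$, which we use as the objective.

We have $\mathrm{Top}_k(x_\phi)=k-\mathrm{Bot}_k(y_\phi)$ and $\mathrm{Bot}_k(y_\theta)\ge \mathrm{Top}_k(x_\theta)/3$. By Lemma B.1, every ratio in $g_\theta(x_\phi)$ is at most $1$, and at least $\mathrm{Ham}(\theta,\phi)$ of them are at most $1-\sigma/3$. So Lemma B.2 applies with $t_0=1/2$ and $\kappa=\sigma/12$. Since $\kappa/4=4\varepsilon$, the bound follows from (6). ∎
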